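# $Q$-learning with Linear Function Approximation Is Exponentially Hard with Two Actions and a Constant Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Luo, Wang and Zhang (2019) proved that an MDP with a linear optimal $Q$-function can be learned from polynomially many trajectories, provided there are few actions, suboptimal actions are separated by a gap, and a low variance condition holds. Later sample complexity lower bounds show that linearity alone is not enough. They use either exponentially many actions or exponentially small gaps, so they do not decide whether the variance condition is needed.

We show that it cannot be dropped. We construct MDPs with **two actions**, nonnegative rewards summing to at most one, an exactly linear $Q^*$ with coefficient norm at most $\sqrt d$, and a **gap of at least $1/72$**. Every online algorithm needs $2^{\min\{d,H\}^{\Omega(1)}}$ trajectories to see any reward, where $d$ is the dimension and $H$ is the horizon. The construction is a recursively composed interactive proof. We also show that when one coefficient vector serves all levels, $2^{O(d)}/\epsilon^2$ trajectories suffice, up to logarithmic factors, for every horizon and every number of actions.

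## 1 Introduction

$Q$-learning with function approximation rests on the hope that a compact representation of the optimal $Q$-function makes good behavior easy to learn. The first case to understand is a $Q^*$ that is linear in $d$ known features.

For stochastic MDPs, Du et al. [5] gave a polynomial guarantee in this case. Their algorithm, Difference Maximization $Q$-learning (DMQ), has sample complexity polynomial in the dimension, the horizon, the number of actions, the inverse suboptimality gap and a variance parameter. The last parameter comes from a restriction on the dynamics under every deterministic policy, and one would like to remove it.

Linearity by itself does not suffice [16]. However, the known hard instances violate one of DMQ's two natural hypotheses. Those with a constant gap have exponentially many actions [15], and those with polynomially many actions have exponentially small gaps [18]. Each hypothesis is also known to help. A gap makes the problem easy when states can be revisited [3, 12], and a constant number of actions makes it statistically easy when transitions are deterministic [18]. This leaves the following question.

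> *Are few actions and a large gap enough to learn an MDP with a linear $Q^*$ efficiently?*

**Our Contributions.** They are not enough, even when both are absolute constants.

**Theorem 1.1 (Main Theorem, informal).** *There are MDPs with two actions, total reward in $[0,1]$, a linear $Q^*$ and a gap of at least $1/72$, in which finding a $1/2$-optimal policy requires $2^{\min\{d,H\}^{\Omega(1)}}$ trajectories.*

The gap is a constant fraction of the whole range of values, so it cannot be obtained by rescaling an instance with a small gap. It is a severe restriction: *every* policy takes at most 72 suboptimal actions per episode in expectation. The known construction with few actions has the agent spell out a long secret and charges a small penalty for each wrong bit. We can afford only a constant number of penalties, so at almost every step the two actions must tie exactly.

The obvious remedy is to penalize only the first wrong bit. But the indicators of correct prefixes have exponential rank, so they cannot be linear in few features. We overcome this in three steps.

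1. We replace the indicator of a correct prefix by a random *fingerprint*. This gives polynomial rank and exact ties, but leaves small errors in the Bellman equation.
2. We cancel these errors exactly with *patches*, which are rare transitions to two-action decisions. Each patch leaves behind a small function of higher degree, which we call a *residue*.
3. We make the agent erase the residue through an interactive proof. Erasure creates new residues, but their additional factors depend on polynomially shorter strings. The resulting costs in rank multiply to a polynomial.

We complement the lower bound by showing that, with a single coefficient vector, the sample complexity is never worse than singly exponential in $d$.

### 1.1 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 introduces two gadgets, and Section 5 assembles them into the hard MDP. Section 6 states the theorems, and Section 7 discusses their scope. The appendices contain the proofs.

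## 2 Related Work

Several conditions make a linear $Q^*$ learnable. Wen and Van Roy [19] treat deterministic systems, and Du et al. [4] allow approximation error in such systems under a gap. In stochastic MDPs, a gap suffices together with low variance [5], hypercontractivity [15], a generative model [3], or permission to revisit states [12]. Other work strengthens the representation, by assuming a linear MDP [9], linear $Q^*$ and $V^*$ [2], linear $Q^\pi$ for every policy [17], or Bellman completeness [6].

The closest results are the following lower bounds.

| | Actions | Gap | Lower bound |
|---|---|---|---|
| Weisz, Amortila and Szepesvári [16] | exponentially many | exponentially small | $2^{\Omega(\min\{d,H\})}$ |
| Wang, Wang and Kakade [15] | exponentially many | constant | $2^{\Omega(\min\{d,H\})}$ |
| Weisz, Szepesvári and György [18] | polynomially many | exponentially small | $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ |
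| Theorem 6.1 | two | constant | $2^{\Omega(\min\{d^{c_0},H^{1/3}\})}$ |

The bounds of [16, 18] hold even with a generative model, which is impossible under a constant gap. The authors of [18] expected that their bound would have an online version with a constant gap. Theorem 6.1 provides one with only two actions, though with smaller exponents and a larger coefficient norm. Kane et al. [10, 11] prove computational hardness with a constant number of actions under complexity assumptions. Our bound is unconditional.

We use several ideas from these papers. Hiding a secret behind a rarely observed reward comes from [16]. Terminating at random to keep the gap large comes from [15]. Having the agent guess a bit string repeatedly comes from [18]. From complexity theory we take polynomial fingerprints and the reduction of claims along lines [7, 13]. Our recursion is modeled on proof composition [1].

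## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. For a bit string $\sigma$ and a possibly empty interval $I$, the string $\sigma_I$ agrees with $\sigma$ on $I$ and is zero elsewhere.

**Markov Decision Processes.** An MDP has states arranged in $H$ levels, a finite action set and a fixed start state $s_1$. Rewards are nonnegative and sum to at most one on every trajectory. We use the usual value functions $V^\pi$, $V^*$ and $Q^*$. An *online algorithm* plays $T$ episodes from $s_1$ and then outputs a policy $\hat\pi$. It may be randomized and computationally unbounded.

**Definition 3.1 (Gap, as in [5, 15]).** The gap $\gamma$ is the smallest positive value of $V^*(s)-Q^*(s,a)$ over all states and actions.

**Function Approximation.** The algorithm knows a map $\phi$ from states to $\mathbb R^d$.

**Assumption 3.1.** For every level $h$ and action $a$ there is a vector $\theta_h^a$ such that $Q^*(s,a)=\phi(s)^\top\theta_h^a$ for all states $s$ at level $h$.

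**Assumption 3.2.** We have $\|\phi(s)\|_2\le1$ and $\|\theta_h^a\|_2\le\sqrt d$.

The scale $\sqrt d$ is the customary one [9, 12], and it is what tabular MDPs require. Section 6 also covers the unit norm convention of [5].

## 4 Announcing a String with a Constant Gap

The hard MDPs are indexed by a secret $x\in\{0,1\}^L$. Throughout, $L$ exceeds a sufficiently large absolute constant.

We build a tree of *nodes* that does not depend on $x$. Each node has a *value* $v:\{0,1\}^L\to\mathbb R$ and a *scale* $\lambda\ge1$. Its optimal value under secret $x$ will be
$$V(x)=\frac{24+\lambda v(x)}{36}.\tag{1}$$
Children inherit the scale unless we say otherwise.

A *decision node* has two children, one for each action, and its value is the pointwise maximum of theirs. A *chance node* moves to a random child. It is *balanced at $x$* if $V(x)$ equals the expectation of the child's $V(x)$.

**Fingerprints.** For an integer $k>\log L$, let $\mathbb F^{(k)}$ be the field with $2^b$ elements, where $b=\lceil10\log k\rceil$. Identify it $\mathbb F_2$-linearly with $\{0,1\}^b$. Pad a string $\sigma$ of length at most $k$ with zeros and cut it into blocks of $b$ bits. These blocks are the coefficients of a polynomial $g_\sigma$, with the constant coefficient first.

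Let $u=u(x)$ be a string of length at most $k$. For $c\in\{0,1\}^t$ and $\rho\in\mathbb F^{(k)}$, define
$$e_c=\mathbf 1\{u\text{ begins with }c\},\qquad z_{c,\rho}=\mathbf 1\{g_{u_{[t]}}(\rho)=g_c(\rho)\},\qquad N_c=\mathbb E_\rho\, z_{c,\rho},$$
where $\rho$ is uniform. All three equal one when $c$ is empty. Distinct polynomials of degree below $k$ agree at fewer than $k$ points, so
$$N_c=1\ \text{ if }e_c=1,\qquad 0\le N_c\le k^{-9}\ \text{ if }e_c=0.\tag{2}$$

The first gadget cancels a Bellman error of the form $(1-e_c)N_cR$.

**Gadget 4.1 (Patch).** A patch is a chance node specified by a prefix $c$ of length $t$, a function $R$ with $|R|\le12$, and a *next node*. Put $\kappa=-1/(t+1)$, $M_0=N_c$ and $G_0=0$. For $l\in[t]$ put
$$M_l=N_{c_1\cdots c_{l-1}}\mathbf 1\{u_l\ne c_l\},\qquad G_l=k^4M_lN_cR.$$

- For each $l\in\{0,\dots,t\}$, with probability $k^{-4}$ the patch *fires* and moves to a decision node whose children have values
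$$\kappa\qquad\text{and}\qquad\kappa-1+2M_l+G_l.$$
The second child is a chance node. It draws $\rho$ and replaces the factor $N$ in the term $2M_l$ by the corresponding $z$. This gives the value $\kappa-1+2w+G_l$, where $w$ is Boolean and $\mathbb E_\rho w=M_l$.
- Otherwise the patch moves to the next node and divides the scale by $1-(t+1)k^{-4}$.

Lemma A.1 shows that a patch of value $v$, whose next node has value $v'$, is balanced wherever
$$v-v'=(1-e_c)N_cR.\tag{3}$$

The second gadget asks the agent for the bits of $u$.

**Gadget 4.2 (Announcement).** The inputs are $u$, an initial prefix $c$, and functions $A$ and $U$ with $2\le U\le12$. While the length $t$ of $c$ is less than that of $u$, pass through the following nodes.

| | Type | Value | Effect |
|---|---|---|---|
| 1 | patch | $A+UN_c$ | Use $c$ and $R=(U-1)(1-N_c)$. |
| 2 | chance | $A+N_c\,(1+(U-1)N_c)$ | Draw $\rho$. |
| 3 | decision | $A+z_{c,\rho}\,(1+(U-1)N_c)$ | Action $a$ is appended to $c$, giving $c'$. Put $y=z_{c,\rho}\mathbf 1\{u_{t+1}=a\}$. |
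| 4 | patch | $A+y\,(1+(U-1)N_{c'})$ | Use $c'$ and $R=2yU-y-U$. |
| 5 | decision | $\max\{A+UN_{c'},\ A-1+2y\}$ | *Continue* with $c\leftarrow c'$, or *quit*. |

Unless a patch fires, the gadget ends in one of two ways. Either the agent quits, with value $A-1+2y$, or it completes a full string $c$, with value $A+UN_c$.

After a wrong bit, the two actions at node 3 tie exactly unless the fingerprint collides. A collision followed by a correct bit is worth about one unit, which the agent collects by quitting. For this reason the values never have to record past collisions.

## 5 The Hard MDP

**Views.** A *view* is a string computed from $x$ by an $\mathbb F_2$-linear map. The views form a tree whose root, at depth $0$, is $x$ itself. Views at depth $i$ have length $k_i$, where
$$k_0=L,\qquad k_{i+1}=2\lceil\sqrt{k_i}\,\rceil\,\lceil10\log k_i\rceil.$$
The leaves are at the first depth $J$ with $k_J\le\log L$.

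Consider a view $u$ at depth $i<J$, and put $k=k_i$ and $\mathbb F=\mathbb F^{(k)}$. Fix a set $S\subset\mathbb F$ of size $\lceil\sqrt k\,\rceil$ and distinct points $\omega_1,\dots,\omega_k\in S^2$. Let $\hat u$ be the bivariate polynomial of degree below $|S|$ in each variable that equals $u_j$ at $\omega_j$ and vanishes on the rest of $S^2$.

For $\xi\in\mathbb F^2$ and $j\in[k]$, the child $u^{\xi,j}$ is the coefficient list of
$$\tau\mapsto\hat u\big(\xi+\tau(\omega_j-\xi)\big).$$
This polynomial has constant coefficient $\hat u(\xi)$, and its value at $1$ is $u_j$.

For $i<J$ we have $k_{i+1}\le k_i^{2/3}$. Hence $(3/2)^J\le\log L$, and
$$\prod_{i\le J}k_i\le L^3,\qquad 3^J\le(\log L)^3\le k_i^3\quad\text{for }i<J.\tag{4}$$

**Tests.** A *test of depth $i$* is a function $\mathbf 1\{\Phi(\sigma_I)=\zeta\}$ of $\sigma\in\{0,1\}^{k_i}$. Here $I$ is an interval, $\zeta$ is in the codomain of $\Phi$, and $\Phi$ is one of the following $\mathbb F_2$-linear maps.

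- At depth $i\ge1$, we allow the maps $\sigma\mapsto g_\sigma(\rho)$ over $\mathbb F^{(k_{i-1})}$. At depth $J$ we also allow the identity.
- At depth $0$, we allow the maps $\sigma\mapsto g_\sigma(\rho)$ over $\mathbb F^{(L)}$. We also allow all maps $\sigma\mapsto\Phi'(u(\sigma)_{I'})$, where $u$ is a view of positive depth, $\Phi'$ is allowed at that depth, and $I'$ is an interval.

Two properties follow. Fixing a prefix of $\sigma$ turns a test into another test. A test evaluated at a view of its depth is, as a function of $x$, a test of depth $0$.

**Residues.** A *residue of depth $i$* consists of a path of views $u^0,\dots,u^i$ starting at the root and a function $G(\sigma^0,\dots,\sigma^i)$. This function must be a linear combination of products containing at most seven tests of depth $j$ in each variable $\sigma^j$.

The norm $\|G\|$ is the maximum of $|G|$ over *independently chosen* strings $\sigma^0,\dots,\sigma^i$. When $G$ appears in a value, we substitute $\sigma^j=u^j(x)$. We regard zero as a residue of depth $0$.

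**Cycles.** The tree of nodes is organized in *cycles*. A cycle starts with scale $1$ and value
$$\alpha w+G,\qquad 0\le\alpha\le6,\qquad\|G\|\le3^{-i}/10.\tag{5}$$
Here $G$ is a residue of depth $i$, and $w$ is zero or a product of at most two tests of depth $0$. The first cycle starts with value zero.

A cycle has three stages. If a patch fires, we follow its branch to the value $\kappa$ or $\kappa-1+2w+G_l$ and then skip to Stage 3.

**Stage 1: erase the last variable of the residue.** Let $u=u^i$, $k=k_i$, $A=\alpha w-3$ and $U_0=3+G$.

Suppose first that $i<J$. Start with $\xi=(0,0)$ and an empty initial prefix. For $j=1,\dots,k$, do the following, with fingerprints over $\mathbb F^{(k)}$.

1. Run an announcement of $u^{\xi,j}$ with $A$ and $U_{j-1}$. If the agent quits, go to Stage 2. Otherwise the value is $A+U_{j-1}N_c$.
2. Obtain $U_j$ from $U_{j-1}$ by fixing bit $j$ of $\sigma^i$ to $g_c(1)$, or to $0$ if $g_c(1)\notin\{0,1\}$. Apply a patch with $c$ and $R=U_{j-1}-U_j$. Its next node has value $A+U_jN_c$.
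3. That node draws $\rho$, giving the value $A+U_jz_{c,\rho}$. Replace $\xi$ by $\xi+\rho(\omega_j-\xi)$, and let the next initial prefix be the $b$ bits of $g_c(\rho)$.

With the new $\xi$, we have $z_{c,\rho}=\mathbf 1\{\hat u(\xi)=g_c(\rho)\}$. This is exactly the function $N$ of the next initial prefix, because that prefix encodes a constant polynomial. So consecutive announcements fit together.

If $i=J$, use $k$ decision nodes instead. Suppose the first $j-1$ actions formed the string $c$. Action $a$ at the $j$th node leads to the value $A+U_je_{ca}$, where $U_j$ is $U_{j-1}$ with bit $j$ of $\sigma^i$ fixed to $a$.

In both cases a completed stage reaches the value $A+(3+G')Z$. Here $Z$ is a test, and $G'$ is $G$ with its last variable fixed. We make this a decision node whose children have values
$$A-1+4Z+G'\qquad\text{and}\qquad A.\tag{6}$$

**Stage 2: guess the secret.** After quitting or after (6), the value has the form
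$$\kappa_1+\alpha w+\alpha'w'+G'',$$
where $\kappa_1\in\{-3,-4\}$, $\alpha'\in\{0,2,4\}$, $w'$ has the same form as $w$, and $G''\in\{0,G'\}$. If $i=0$, then $G''$ is a constant. In that case we add it to $\kappa_1$ and set $G''=0$.

Run an announcement of $x$, with $k=L$, an empty initial prefix, and
$$A=\kappa_1-2+G'',\qquad U=2+\alpha w+\alpha'w'.$$
If the agent quits, go to Stage 3. Otherwise it reaches a *guess node* with value $A+UN_c$, where $c\in\{0,1\}^L$. This node is a patch with $c$ and $R=U$. Its next node has value $A$ and belongs to Stage 3.

**Stage 3: terminate or restart.** The value now has the form $\kappa+2w+G$, with a constant $\kappa$ and new $w$ and $G$. Put $p=1+\lambda\kappa/24$. With probability $1-p$, move to an absorbing state $\bot$ with $V=0$. Otherwise start a new cycle with scale $1$ and value $(\lambda/p)(2w+G)$.

**The MDP $\mathcal M_x$.** The states are the nodes in the first $H$ levels of the tree, together with a copy of $\bot$ at each level. At a chance node both actions have the same effect.

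Define $Q_s^a$ to be the function $V$ of child $a$ if $s$ is a decision node. At all other states, let it be the function $V$ of $s$. Transitions follow the tree and rewards are zero, with two exceptions:

- at a guess node with $c=x$, action $a$ pays $Q_s^a(x)$ and leads to $\bot$;
- at level $H$, action $a$ pays $Q_s^a(x)$.

## 6 The Sample Complexity of $Q$-learning with Linear Function Approximation

We can now state the main result.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. Let $d$ and $H$ be sufficiently large, and put $L=\lfloor\min\{d^{c_0},H^{1/3}/4\}\rfloor$. The two-action MDPs $\mathcal M_x$ satisfy Assumptions 3.1 and 3.2 with a common feature map and with coefficients that do not depend on the level. Each has $\gamma\ge1/72$ and $V^*(s_1)=2/3$.*

*For every online algorithm and every $T$, there is an $x$ such that, in $\mathcal M_x$,*
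$$\mathbb P[\text{some reward in the }T\text{ episodes is nonzero}]\le\frac{10(T+1)}{2^L},\qquad\mathbb E\,V^{\hat\pi}(s_1)\le\frac{10(T+1)}{2^L}.$$

Thus $\Omega(2^L)$ episodes are needed to find a $1/2$-optimal policy with constant probability, and regret is linear for that long.

Dividing rewards and coefficients by $\sqrt d$ gives instances that satisfy every assumption of [5] except low variance, with $1/\gamma\le72\sqrt d$. Accuracy $1/(2\sqrt d)$ still requires $\Omega(2^L)$ episodes. So no algorithm achieves the guarantee of DMQ without that condition.

The proof is in Appendix A and has three parts. First, every node obeys the Bellman equation at every secret, except that a guess node fails at the secret just guessed. Second, a residue acquires new factors only by moving to a shorter view, so all the functions $Q_s^a$ lie in a space of polynomial dimension. Third, the agent observes something that depends on $x$ only by guessing $x$ or by surviving to level $H$. Both events are exponentially unlikely.

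Our second theorem limits how much worse the problem can be.

**Theorem 6.2.** *Suppose $Q^*(s,a)=\phi(s,a)^\top\theta^*$ at all levels, with known features $\|\phi(s,a)\|_2\le1$ and a single $\theta^*\in\mathbb R^d$ of norm at most a known $B\ge1$. For any finite action set, an online algorithm finds an $\epsilon$-optimal policy with probability $1-\delta$ using*
$$2^{O(d)}\,\epsilon^{-2}\,\mathrm{polylog}\big(BH/(\epsilon\delta)\big)$$
*episodes.*

No gap is required. The instances of [15] have a single coefficient vector, so the exponent is optimal up to a constant factor when $H\ge d$ and the number of actions is unrestricted. The proof is in Appendix B.

## 7 Discussion

**Revisiting States.** Our instances can be learned with polynomially many samples if the learner may revisit states [12]. So this ability gives an exponential advantage even with two actions and a constant gap.

**Norms and Ties.** The gap in Theorem 6.1 is constant relative to the total reward. Decreasing $c_0$ reduces the coefficient norm to $d^\beta$ for any fixed $\beta>0$. Our construction does not make the norm and the gap constant simultaneously, as [15] does with exponentially many actions. It also uses exact ties, which Definition 3.1 permits.

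**Exponents.** We have not optimized the constants, and $c_0$ is small. We do not know whether two actions and a constant gap can force $2^{\Omega(d)}$ episodes.

## A Proof of Theorem 6.1

*Proof of Theorem 6.1.* By Lemma A.2, every $Q_s^a(x)$ lies in $[0,1]$. A trajectory has at most one nonzero reward, so its total reward also lies in $[0,1]$.

We claim that $Q^*(s,a)=Q_s^a(x)$ in $\mathcal M_x$. This holds by definition at level $H$, at $\bot$, and at guess nodes with $c=x$. At every other state it follows by backward induction from Lemma A.3. In particular, $V^*(s_1)=24/36$. Lemma A.3 and (1) also give $\gamma\ge1/72$.

Next we define the features. Let $D$ be the dimension of the span of the functions $Q_s^a$. Lemma A.4 gives $2D^2\le d$ if $c_0$ is small enough. Fix a basis of this span, and choose secrets $x^1,\dots,x^D$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, each $x$ has a vector $\psi(x)\in[-1,1]^D$ such that
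$$f(x)=\sum_{j=1}^Df(x^j)\psi_j(x)$$
for every $f$ in the span. Put
$$\phi(s)=\frac{\big((Q_s^0(x^j))_j,\ (Q_s^1(x^j))_j\big)}{\sqrt{2D}},\qquad\theta^0=\sqrt{2D}\,(\psi(x),0),\qquad\theta^1=\sqrt{2D}\,(0,\psi(x)),$$
and pad with zeros to dimension $d$. Then $\phi$ does not depend on $x$, and $\phi(s)^\top\theta^a=Q_s^a(x)$. Moreover, $\|\phi(s)\|_2\le1$ and $\|\theta^a\|_2\le\sqrt2D\le\sqrt d$.

It remains to bound what the algorithm can observe. Let $\mathcal M_\varnothing$ be the MDP that always follows the tree and never pays a reward. Call an episode *$x$-revealing* if it visits a guess node with $c=x$, or if its state at level $H$ is not $\bot$.

Run the algorithm for $T$ episodes, and then run $\hat\pi$ once. The runs in $\mathcal M_x$ and $\mathcal M_\varnothing$ can be coupled to agree up to the first revealing visit. Hence the probability that some episode is $x$-revealing is the same in both.

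The run in $\mathcal M_\varnothing$ does not depend on $x$. By Lemma A.5, each episode is $x$-revealing with probability at most $9\cdot2^{-L}+2^{-L}$ when $x$ is uniform. So for some $x$, the probability that any of the $T+1$ episodes is revealing is at most $10(T+1)2^{-L}$. Only revealing episodes earn reward, which proves both inequalities. ∎

**Lemma A.1 (Patches).** *A patch is balanced at every $x$ satisfying (3). We have $|G_l|\le12k^{-5}$, and the values of the two children of each decision node reached by firing differ by at least $1/2$.*

*Proof.* If $l\ge1$ and $M_l\ne0$, then $u_l\ne c_l$, so $N_c\le k^{-9}$. This proves the bound on $G_l$. The argument applies to every string $u$, whether or not it arises from a secret.

Let $C_0=\{e_c=1\}$. For $l\ge1$, let $C_l$ be the set where $u$ first differs from $c$ at position $l$. These sets form a partition. By (2), $M_l=1$ on $C_l$ and $M_l\le k^{-9}$ elsewhere.

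The difference between the children is $\Delta_l=2M_l-1+G_l$. It is at least $1/2$ on $C_l$ and at most $-1/2$ elsewhere. Therefore
$$\sum_{l=0}^t\max\{\Delta_l,0\}=1+k^4(1-e_c)N_cR.$$
Since $(t+1)\kappa=-1$, the firing branches contribute $\lambda(1-e_c)N_cR$ to the expectation of scale times value. The remaining branch contributes $\lambda v'$. Under (3), the total is $\lambda v$. ∎

**Lemma A.2 (Invariants).** *Every cycle starts as in (5), and the gadget inputs satisfy $2\le U\le12$ and $|R|\le12$. At every node, $1\le\lambda\le3/2$ and $|v|\le8$. Under any policy, a given cycle has a firing with probability at most $1/3$. In Stage 3 we have $1/2\le p\le1$, and $p\le5/6$ if no patch has fired in the cycle.*

*Proof.* We use induction over cycles, so assume (5).

*Ranges.* Fixing a prefix of $\sigma^i$ preserves the form of a residue and does not increase its norm. Thus $|U_j-3|\le1/10$ in Stage 1, even for independent strings $\sigma^0,\dots,\sigma^i$. In Stage 2, $2\le U\le2+6+4$. Each of the four formulas for $R$ then gives $|R|\le12$.

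Values in an announcement lie between $A-1$ and $A+U$. It follows that values lie in $[-4.1,6.1]$ in Stage 1 and in $[-7.1,7.1]$ in Stage 2. After a firing they lie in $[-2.1,1.1]$.

*Scales.* A stage with parameter $k$ contains at most $3k^2$ patches on any path. Each fires with probability at most $(k+1)k^{-4}$, and patches occur only when $k>\log L$. Over both stages these probabilities sum to at most $12/\log L\le1/3$. This bounds the probability of a firing and gives $\lambda\le3/2$.

In Stage 3 we have $-8\le\kappa\le0$, and $\kappa\le-4$ if nothing has fired. The bounds on $p$ follow, as does $\lambda/p\le3$.

*The next cycle.* The new coefficient $2\lambda/p$ is at most $6$. The new $w$ is zero, a function $y$, or a sample of $M_l$, so it has the required form. It remains to show that the function $G$ entering Stage 3 is a residue, of some depth $i'$, with $\|G\|\le3^{-i'}/30$. If it is nonzero, there are three cases.

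1. It is $G'$. Then $i'=i-1$ and $\|G'\|\le3^{-i}/10=3^{-i'}/30$.
2. It is a function $G_l$ from Stage 1. Then $i<J$, and we extend the path by the view being announced, so $i'=i+1$. Each $R$ is affine in $U_{j-1}$ and $U_j$, with coefficients depending only on $\sigma^{i+1}$. Hence the number of tests in each earlier variable does not grow. In $\sigma^{i+1}$ there are at most five tests: two from $M_l$, one from $N_c$ and two from $R$.
3. It is a function $G_l$ from Stage 2. Here $R$ does not involve $A$, so it does not involve the old residue. It has degree at most four in tests of depth $0$, two from $U$ and two from $y$ or $N_c$. Thus $G_l$ has degree at most seven, and $i'=0$.

In the last two cases the bound of Lemma A.1 holds for independent strings. Together with (4), it gives $\|G_l\|\le12k^{-5}\le3^{-J}/30$. ∎

**Lemma A.3 (Bellman Equation and Gap).** *Fix $x$. Every chance node is balanced at $x$, except guess nodes with $c=x$. At every decision node, the stated value is the maximum of the children's values, and these are equal or differ by at least $1/2$.*

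*Proof.* Nodes that draw $\rho$ are balanced because $N_c=\mathbb E_\rho z_{c,\rho}$. Lemma A.1 covers the decisions reached by firing. We next check the other nodes of an announcement.

*Node 1.* The difference between its value and the next is $(U-1)N_c(1-N_c)$. This vanishes when $e_c=1$, so (3) holds.

*Node 3.* If $z_{c,\rho}=0$, both children have value $A$. Otherwise the action $u_{t+1}$ gives $y=1$. It also gives $N_{c'}=N_c$, because appending the same bit to both strings leaves the difference of their polynomials unchanged. That child has value $A+1+(U-1)N_c\ge A+1$, and the other has value $A$.

*Nodes 4 and 5.* There are three cases.

| Case | Value of node 4 | Value of node 5 | Difference between the children of node 5 |
|---|---|---|---|
| $e_{c'}=1$, so $y=1$ | $A+U$ | $A+U$ | $U-1$ |
| $e_{c'}=0$, $y=1$ | $A+1+(U-1)N_{c'}$ | $A+1$ | $1-UN_{c'}$ |
| $e_{c'}=0$, $y=0$ | $A$ | $A+UN_{c'}$ | $1+UN_{c'}$ |

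In each row (3) holds with $R=2yU-y-U$. By (2), the last column is at least $1/2$.

*Stage 1.* At the patch following an announcement, $v-v'=(U_{j-1}-U_j)N_c$. If $e_c=1$, then $g_c$ is the true restriction of $\hat u$ to the line, so $g_c(1)=u_j$. Hence $U_j$ and $U_{j-1}$ agree at $x$, and (3) holds.

Now suppose $i=J$. After an incorrect prefix, both children have value $A$. After a correct prefix, the correct action gives $A+U_{j-1}$ and the other gives $A$.

In (6), the first value minus the second is $3+G'$ when $Z=1$, and $-1+G'$ when $Z=0$. So the maximum is $A+(3+G')Z$, and the difference is at least $9/10$ in absolute value.

*Stage 2.* At a guess node, $v-v'=UN_c$. This is (3) whenever $x\ne c$.

*Stage 3.* Balance follows from the identity
$$p\big(24+(\lambda/p)(2w+G)\big)=24+\lambda(\kappa+2w+G).\qquad∎$$

**Lemma A.4 (Polynomial Dimension).** *The functions $Q_s^a$ span a space of dimension $L^{O(1)}$, independently of $H$.*

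*Proof.* Let $\mathcal H$ be the span of the functions
$$x\mapsto\prod_{i=0}^Jf_i(u^i(x)),$$
where $u^0,\dots,u^J$ is a path from the root to a leaf and $f_i$ is a product of at most eight tests of depth $i$. Empty products are allowed, so $\mathcal H$ contains the constants and all residues.

The only values that may lie outside $\mathcal H$ belong to node 5 and to the decision nodes reached by firing. To see this, consider the other values in turn.

- In Stage 1, each is a linear combination of $A$, of $1$, and of terms obtained by multiplying $1$ or some $U_j$ by at most three tests of a child view. When $i=J$, the multiplier is instead one test of the leaf view.
- In Stage 2, each is a residue plus a polynomial of degree at most five in tests of depth $0$.
- After a firing and in Stage 3, each is a residue plus a polynomial of degree at most two in tests of depth $0$.

The exceptional nodes are decision nodes whose parents are chance nodes. Their values therefore never serve as a function $Q_s^a$. Hence every $Q_s^a$ lies in $\mathcal H$.

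We now count generators. A view of depth $i$ has at most $4k_i^{21}$ children, so (4) shows that there are $L^{O(1)}$ views and paths. For $1\le i<J$ there are $k_{i-1}^{O(1)}$ tests of depth $i$. There are $L^{O(1)}$ tests of depth $J$, since $2^{k_J}\le L$. Consequently there are $L^{O(1)}$ tests of depth $0$. Using (4) again,
$$\dim\mathcal H\le L^{O(1)}\prod_{i<J}k_i^{O(1)}=L^{O(1)}.\qquad∎$$

**Lemma A.5 (Episodes End Early).** *In $\mathcal M_\varnothing$, under any history-dependent policy, an episode visits at most nine guess nodes in expectation. Its state at level $H$ differs from $\bot$ with probability at most $2^{-L}$.*

*Proof.* By Lemma A.2, each cycle ends at $\bot$ with conditional probability at least $\frac23\cdot\frac16=\frac19$. So the expected number of cycles is at most nine. Each cycle visits at most one guess node.

A cycle has at most $L(5L+2)+5L+5\le6L^2$ steps. Since $H>60L^3$, reaching level $H$ outside $\bot$ requires surviving $10L$ cycles. This has probability at most $(8/9)^{10L}\le2^{-L}$. ∎

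## B Proof of Theorem 6.2

We use two facts about a convex body $\mathcal K\subset\mathbb R^d$. It can be covered by $2^{O(d)}$ translates of $\mathcal K/4$ [14]. Every halfspace containing its centroid contains at least a $1/e$ fraction of its volume [8].

Let $\pi_\eta$ be a deterministic greedy policy for the vector $\eta$. Given a trajectory of $\pi_\eta$, define
$$\Gamma(\theta)=\sum_{h=1}^H\Big(\max_a\phi(s_h,a)^\top\theta-\phi(s_h,a_h)^\top\theta\Big).$$
This function is convex and $2H$-Lipschitz, and $\Gamma(\eta)=0$. Telescoping the Bellman equation gives
$$\mathbb E\,\Gamma(\theta^*)=V^*(s_1)-V^{\pi_\eta}(s_1).$$

The summands of $\Gamma(\theta^*)$ are nonnegative, and the expected remaining sum from any visited state is at most one. Expanding over ordered tuples of levels gives $\mathbb E\,\Gamma(\theta^*)^m\le m!$.

Let $\hat V_\eta$ be the average return and $\hat\Gamma_\eta$ the average of $\Gamma$ over $O(\epsilon^{-2}\log(1/\delta'))$ episodes. By Bernstein's inequality, both $\hat V_\eta$ and $\hat\Gamma_\eta(\theta^*)$ are within $\epsilon$ of their means with probability $1-\delta'$. Assume for now that this holds for every policy we run.

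The algorithm keeps a convex body $\mathcal K$ and a number $\bar v$. Initially $\mathcal K$ is the ball of radius $B+1$ and $\bar v=1$. Let $\hat v$ be the largest $\hat V_\eta$ seen so far. Each round has three steps.

1. Let $\mu$ be the centroid of $\mathcal K$, and put $\mathcal K^\circ=(\mathcal K+\mu)/2$. Choose $2^{O(d)}$ vectors $\eta$ such that the sets $(\eta+\mathcal K^\circ)/2$ cover $\mathcal K$.
2. Run each $\pi_\eta$, and put
$$\mathcal K'=\{\theta\in\mathcal K:\hat\Gamma_\eta(\theta)\le\bar v-\hat V_\eta+3\epsilon\text{ for all these }\eta\}.$$
3. If $\mathcal K^\circ\not\subseteq\mathcal K'$, set $\mathcal K\leftarrow\mathcal K'$. Otherwise set $\bar v\leftarrow(\bar v+\hat v)/2+4\epsilon$.

We claim that $\bar v\ge V^*(s_1)$ throughout, and that $\mathcal K$ always contains the ball of radius $\epsilon/(2H)$ about $\theta^*$. The second property is preserved by the Lipschitz bound, because $\hat\Gamma_\eta(\theta^*)\le\bar v-\hat V_\eta+2\epsilon$.

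For the first property, suppose $\mathcal K^\circ\subseteq\mathcal K'$. Write $\theta^*=(\eta+\theta')/2$ with $\theta'\in\mathcal K^\circ$. Convexity gives
$$V^*(s_1)-\hat V_\eta-2\epsilon\le\hat\Gamma_\eta(\theta^*)\le\tfrac12\hat\Gamma_\eta(\theta')\le\tfrac12(\bar v-\hat V_\eta+3\epsilon).$$
Hence $V^*(s_1)\le(\bar v+\hat v)/2+4\epsilon$, as required.

Finally we count rounds. Suppose $\mathcal K'$ misses a point $(\theta+\mu)/2$ with $\theta\in\mathcal K$. That point is the centroid of $(\theta+\mathcal K)/2\subseteq\mathcal K$. A separating halfspace then shows that $\mathcal K'$ omits at least a $2^{-d}/e$ fraction of $\mathcal K$. So $\mathcal K$ is updated at most $e\,2^d\,d\ln(2H(B+1)/\epsilon)$ times.

After $\lceil\log(1/\epsilon)\rceil$ updates of $\bar v$, we have $\bar v-\hat v\le9\epsilon$. The policy attaining $\hat v$ is then $10\epsilon$-optimal. Stop at this point, or when the number of rounds exceeds the sum of the two bounds. Taking $\delta'$ to be $\delta$ divided by the maximum number of policies run, and replacing $\epsilon$ by $\epsilon/10$, completes the proof. ∎
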